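# TaylorCURL: Minimax Rates for Non-stationary Concave Utility Reinforcement Learning with Smooth Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic Markov decision processes in which the transition kernel and a nonlinear objective both change over time. When transitions are driven by observed external noise, the MetaCURL algorithm of Moreno, Brégère, Gaillard and Oudjane has dynamic regret $\tilde O\big(\sqrt{\Delta^{\pi^*}T}+\min\{\sqrt{\Delta^p_\infty T},\,T^{2/3}(\Delta^p)^{1/3}\}\big)$ over $T$ episodes. Here $\Delta^{\pi^*}$ is the path length of the comparator, and $\Delta^p_\infty$ and $\Delta^p$ are the number and total size of the kernel changes. We show that the second term can be polynomially reduced for smooth objectives. Our algorithm needs neither convexity nor knowledge of the changes, and matches this bound for Lipschitz objectives. It replaces the second term by $\min\{\Delta^p_\infty,\,T^{1/3}(\Delta^p)^{2/3}\}$ when the gradient is Lipschitz, and by $\Delta^p$ when the Hessian is Lipschitz. All three rates are minimax optimal up to logarithms, and further smoothness does not help. For convex objectives with Lipschitz gradient, and for entropic objectives, a polynomial-time variant has regret $\tilde O(\sqrt{(\Delta^{\pi^*}+\Delta^p)T})$.

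## 1 Introduction

An episodic Markov decision process (MDP) has finite state and action sets $\mathcal X$ and $\mathcal A$, a horizon $N$, and a transition kernel $p=(p_n)_{n\in[N]}$. A policy $\pi$ determines the laws $\mu^{\pi,p}=(\mu_n^{\pi,p})_{n\in[N]}$ of the successive state-action pairs. Concave Utility Reinforcement Learning (CURL) asks for a policy minimizing $F(\mu^{\pi,p})$, where $F$ is convex. Linear $F$ gives ordinary reinforcement learning (RL). Quadratic $F$ models the tracking of a target, such as an electricity consumption profile. Entropic $F$ models exploration and imitation.

Moreno et al. [1] introduced the version of CURL in which both $F$ and $p$ change between episodes, with transitions driven by observed external noise. For convex Lipschitz objectives, their main theorem bounds the dynamic regret by

$$\tilde O\Big(\sqrt{\Delta^{\pi^*}T}+\min\big\{\sqrt{\Delta_\infty^pT},\;T^{2/3}(\Delta^p)^{1/3}\big\}\Big).\tag{1}$$

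The second term has the same form as the optimal rate in non-stationary RL with bandit feedback [2]. We show that, in the model of [1], it is far from optimal for smooth objectives, and we determine the optimal rates.

**High-level idea.** MetaCURL evaluates each policy under an estimated kernel, and so pays for the estimation error at first order. Our algorithm, TaylorCURL, expands the objective around this estimate. It then estimates the linear and quadratic terms of the expansion from the two most recent noise sequences. The remaining error is the square or the cube of the estimation error.

**Comparisons.** To our knowledge, (1) is the best previous bound for this problem. Table 1 compares it with ours. For example, suppose that the comparator is fixed and that the kernel moves at every episode, with $\Delta^p=\sqrt T$. Then (1) gives $T^{5/6}$. For quadratic tracking we obtain $T^{1/2}$, the rate of a stationary MDP, and we obtain $T^{3/4}$ in polynomial time.

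| Algorithm | Objectives | Term added to $\sqrt{\Delta^{\pi^*}T}$ | Polynomial time |
|---|---|---|---|
| MetaCURL [1] | convex, Lipschitz | $\min\{\sqrt{\Delta^p_\infty T},\,T^{2/3}(\Delta^p)^{1/3}\}$ | yes |
| Thm. 5.1 | Lipschitz | $\min\{\sqrt{\Delta^p_\infty T},\,T^{2/3}(\Delta^p)^{1/3}\}$ | no |
| Thm. 5.1 | Lipschitz gradient | $\min\{\Delta^p_\infty,\,T^{1/3}(\Delta^p)^{2/3}\}$ | no |
| Thm. 5.1 | Lipschitz Hessian | $\Delta^p$ | no |
| Thm. 5.6 | convex with Lipschitz gradient, or entropic | $\sqrt{\Delta^pT}$ | yes |

*Table 1: Dynamic regret in $\tilde O$. The three rates of Thm. 5.1 are optimal by Thm. 5.5.*

**Other related works.** Online CURL with a fixed kernel is studied in [3] with observed noise and in [4] without it. For linear losses and a fixed unknown kernel, dynamic regret is treated in [5, 6]. Adversarial kernels have also been considered for linear losses. In [7] the kernels are revealed, and in [8] they are hidden and the regret is exponential in the horizon. The static regret bound of [9] is additive in the total distance of the kernels from one fixed kernel. Unlike $\Delta^p$, that distance can be of order $T$ after a single change.

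We use several known techniques. Taylor correction of a pilot estimate is classical in functional estimation [10]. Our window selection is Lepski's method [11], applied to drifting distributions in [12, 13]. Our aggregation scheme adapts the hierarchy of forecasters of [14] to a moving comparator. The main lower bound uses moment matching as in [15, 16].

**Contributions.**

- We extend (1) to non-convex objectives and improve it polynomially for smooth ones, with a single algorithm (Thm. 5.1).
- We prove matching lower bounds with convex objectives and observed noise (Thm. 5.5).
- We give a polynomial-time algorithm that also improves the exponent of $T$ for smooth and entropic objectives (Thm. 5.6). Under exactly the assumptions of [1] on the objectives, it lowers the coefficient of $T^{2/3}(\Delta^p)^{1/3}$ from $N^2|\mathcal X|^{4/3}|\mathcal A|^{1/2}$ to $N|\mathcal X|^{1/3}$. This power of $|\mathcal X|$ is optimal.

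**Notations.** We write $\mathcal S_{\mathcal B}$ for the simplex over a finite set $\mathcal B$, and $\Pi=(\mathcal S_{\mathcal A})^{\mathcal X\times N}$ for the set of policies. The norms on state-action distributions, policies and kernels are

$$\|\mu\|=\max_n\|\mu_n\|_1,\qquad \|\pi\|=\max_{n,x}\|\pi_n(\cdot|x)\|_1,\qquad \|p\|=\max_{n,x,a}\|p_n(\cdot|x,a)\|_1 .$$

Throughout, $T\ge3$, $\delta\in(0,1)$, $d=N|\mathcal X||\mathcal A|$ and $\iota=\log(dT/\delta)$. The symbol $\lesssim$ hides a universal constant. The symbol $\tilde O$ also hides logarithms and polynomial factors in $d$ and in the Lipschitz constant $L_F$ below.

## 2 General framework: non-stationary CURL with smooth objectives

Starting from a known law $\mu_0$, the state-action distributions satisfy

$$\mu_n^{\pi,p}(x,a)=\sum_{x',a'}\mu_{n-1}^{\pi,p}(x',a')\,p_n(x|x',a')\,\pi_n(a|x).\tag{2}$$

**Online CURL.** The objectives $F^t$ and kernels $p^t$ are fixed in advance and unknown. In episode $t$ the learner chooses $\pi^t\in\Pi$, possibly at random, and is then shown the function $F^t$. With $\ell^t(\pi)=F^t(\mu^{\pi,p^t})$, the dynamic regret against a sequence $(\pi^{t,*})_{t\in[T]}$ is

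$$R_{[T]}=\sum_{t=1}^T\big(\ell^t(\pi^t)-\ell^t(\pi^{t,*})\big).$$

**Non-stationarity measures.** As in [1],

$$\Delta^p_\infty=1+\sum_{t<T}\mathbf 1\{p^{t+1}\ne p^t\},\qquad \Delta^p=1+\sum_{t<T}\|p^{t+1}-p^t\|,\qquad \Delta^{\pi^*}=1+\sum_{t<T}\|\pi^{t+1,*}-\pi^{t,*}\|.$$

Note that $\Delta^p\le2\Delta^p_\infty\le2T$. We express our rates through

$$D_\beta(M,V)=\min\big\{T^{1-\beta/2}M^{\beta/2},\;T^{1-\beta/3}V^{\beta/3}\big\}\quad(1\le\beta\le2),\qquad D_3(M,V)=V.$$

The second term of (1) is $D_1(\Delta^p_\infty,\Delta^p)$.

**Hypothesis on the dynamics.** We keep the model of [1]. States evolve as $x_n=g_n(x_{n-1},a_{n-1},\varepsilon^t_n)$, where the maps $g_n$ are known. The noises $\varepsilon_n^t$ are observed and mutually independent. Their laws are unknown and may depend on $(n,t)$. After episode $t$, the learner can therefore form the *sample kernel*

$$\xi^t_n(x'|x,a)=\mathbf 1\{g_n(x,a,\varepsilon_n^t)=x'\},\qquad\text{which satisfies }\ \mathbb E\,\xi^t=p^t.$$

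**Regularity of the objectives.** Fix $L_F>0$ and let $\mathcal K=(\mathcal S_{\mathcal X\times\mathcal A})^N$. For $k\in\{1,2,3\}$, let $\mathcal C_k$ be the set of $F:\mathcal K\to\mathbb R$ such that $F,DF,\dots,D^{k-1}F$ exist and are $L_F$-Lipschitz. Derivatives are taken along the affine hull of $\mathcal K$, extended continuously to its boundary, and measured in operator norm.

Thus $\mathcal C_3\subset\mathcal C_2\subset\mathcal C_1$, and the objectives of [1] are convex members of $\mathcal C_1$. Every $F\in\mathcal C_k$ satisfies $\|D^jF\|\le L_F$ for $1\le j<k$, and

$$\Big|F(\mu)-\sum_{j=0}^{k-1}\frac1{j!}D^jF(\nu)[\mu-\nu,\dots,\mu-\nu]\Big|\le\frac{L_F}{k!}\|\mu-\nu\|^k.\tag{3}$$

For $1<\beta<2$, let $\mathcal C_\beta$ consist of the $F\in\mathcal C_1$ with $\|DF(\mu)-DF(\nu)\|\le L_F\|\mu-\nu\|^{\beta-1}$ for all $\mu,\nu$.

**Outline.** Section 3 explains the approach, Section 4 defines the algorithm, and Section 5 states the results. The appendices contain the remaining proofs.

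## 3 Main idea

**A hypothetical learner with two samples per episode.** Suppose informally that the kernel drifts at the constant speed $\Delta^p/T$. A well-chosen sliding window then gives an estimate $\hat p^t$ with error of order $e=(\Delta^p/T)^{1/3}$. Using $F^t(\mu^{\pi,\hat p^t})$ in place of $\ell^t(\pi)$ costs $Te=T^{2/3}(\Delta^p)^{1/3}$, as in (1).

However, $\mu^{\pi,\xi^t}$ is an unbiased estimate of $\mu^{\pi,p^t}$ for every $\pi$. With two independent copies of $\xi^t$, a learner could estimate without bias the second-order Taylor approximation of $\ell^t(\pi)$ around $\mu^{\pi,\hat p^t}$. Its total error would be $Te^3=\Delta^p$.

**Borrowing the previous episode.** We use $\xi^{t-1}$ as the second copy. This adds a bias of order $\|p^t-p^{t-1}\|$, which also sums to $\Delta^p$. The decision at episode $t$ must then not depend on $\xi^{t-1}$. We therefore run separate learners on odd and even episodes, as is done for delayed feedback [17].

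The corrected losses are not convex. A flat grid of policies of mesh $h$ would cost $Th+\sqrt{T\Delta^{\pi^*}/h}$, which brings back a $T^{2/3}$ term. We avoid this by aggregating policies at all scales.

**Regret decomposition.** Let $\hat\ell^t:\Pi\to\mathbb R$ be the estimated loss, and let $\rho^t$ be the distribution from which $\pi^t$ is drawn. Let $\mathcal F_t$ be generated by $(\xi^s,\pi^s)_{s\le t}$, and be trivial for $t\le0$. Define

$$X_t=\ell^t(\pi^t)-\langle\rho^t,\hat\ell^t\rangle+\hat\ell^t(\pi^{t,*})-\ell^t(\pi^{t,*}).$$

Then

$$R_{[T]}=\underbrace{\sum_t\big(\langle\rho^t,\hat\ell^t\rangle-\hat\ell^t(\pi^{t,*})\big)}_{R^{\rm agg}}+\underbrace{\sum_t\mathbb E[X_t|\mathcal F_{t-2}]}_{R^{\rm bias}}+\underbrace{\sum_t\big(X_t-\mathbb E[X_t|\mathcal F_{t-2}]\big)}_{R^{\rm noise}}.\tag{4}$$

## 4 TaylorCURL algorithm

### 4.1 Learning with expert advice

We use the following standard *interval forecaster* [18, 19]. There are $K$ experts, and the entries of each loss vector $l^t\in\mathbb R^K$ differ by at most a known range $G$. Put $\Lambda=\log(KT^2)$ and, for each interval $I\subseteq[T]$, put $\eta_I=\min\{1/2,\sqrt{\Lambda/|I|}\}$. The forecaster plays the probability vector

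$$v_i^t\propto\sum_{I\ni t}\eta_IW^t_{I,i},\qquad W^t_{I,i}=\prod_{s\in I,\,s<t}(1+\eta_Ir_i^s),\qquad r_i^s=\frac{\langle v^s,l^s\rangle-l_i^s}{G}.$$

**Lemma 4.1.** *For every interval $I$ and expert $i$, $\ \sum_{t\in I}(\langle v^t,l^t\rangle-l^t_i)\le2G\sqrt{\Lambda|I|}$.*

Appendix A recalls the proof.

### 4.2 Hierarchical aggregation scheme

Let $\Gamma=11NL_F$, $J=\lceil\log_2T\rceil$ and $h_j=2^{1-j}$. For $0\le j\le J$, fix an $h_j$-net $\mathcal N_j\subset\Pi$, with $\mathcal N_0$ a single point called the root. Since $\Pi$ lies in the unit ball of a $d$-dimensional normed space, we may take $|\mathcal N_j|\le(1+2/h_j)^d\le(3T)^d$.

Points of different levels are regarded as distinct nodes. The *children* of $b\in\mathcal N_j$ are the points of $\mathcal N_{j+1}$ within distance $3h_j$ of $b$. A node may have several parents.

Each node $b$ holds a distribution $\rho_b$ on policies. At level $J$ it is the point mass at $b$. At level $j<J$, the node runs an interval forecaster of range $12\Gamma h_j$ over its children. It sets $\rho_b=\sum_{b'}v_{b'}\rho_{b'}$, where $v$ is the output of this forecaster. The hierarchy outputs the distribution of the root. When it receives a function $\phi:\Pi\to\mathbb R$, each child $b'$ is assigned the loss $\langle\rho_{b'},\phi\rangle$.

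### 4.3 Building estimators of $p^t$ and $\ell^t$

Let $c=2\log(2^{|\mathcal X|}dT^2/\delta)$, so that $1\le c\lesssim|\mathcal X|+\iota$. For $1\le w\le t-2$, let

$$\hat p^{t,w}=\frac1w\sum_{s=t-1-w}^{t-2}\xi^s.$$

We set $\hat p^t=\hat p^{t,w}$ for the largest $w$ such that

$$\|\hat p^{t,w}-\hat p^{t,v}\|\le4\sqrt{c/v}\quad\text{for all }v\le w.\tag{5}$$

By convention, $\hat p^1,\hat p^2,\xi^0$ and $p^0$ are the uniform kernel.

Let $k_t$ be the largest $k\in\{1,2,3\}$ with $F^t\in\mathcal C_k$. For a policy $\pi$, write $\nu=\mu^{\pi,\hat p^t}$, $z=\mu^{\pi,\xi^t}$ and $z'=\mu^{\pi,\xi^{t-1}}$. The estimated loss is

$$\hat\ell^t(\pi)=F^t(\nu)+\mathbf 1\{k_t\ge2\}\,DF^t(\nu)[z-\nu]+\mathbf 1\{k_t=3\}\,\tfrac12D^2F^t(\nu)[z-\nu,z'-\nu].\tag{6}$$

**Algorithm 1 (TaylorCURL).** The inputs are $T$, $\delta$ and $L_F$. Create one hierarchy for odd episodes and one for even episodes. In episode $t$:

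1. Obtain $\rho^t$ from the hierarchy with the parity of $t$.
2. Draw $\pi^t\sim\rho^t$ and play it.
3. Observe $\xi^t$ and $F^t$, and compute $\hat p^t$ by (5).
4. Pass the function $\hat\ell^t$ of (6) to the same hierarchy.

Both $\rho^t$ and $\hat p^t$ are $\mathcal F_{t-2}$-measurable.

**Remark 4.2.** The hierarchy has $T^{O(d)}$ nodes, so Algorithm 1 is polynomial in $T$ only when the size of the MDP is fixed. Subsection 5.4 gives an efficient variant.

## 5 Regret analysis

The main theorem combines the results of Subsections 5.1 and 5.2 through (4). Its proof is in Appendix E.

**Theorem 5.1 (Main result).** *Let $k\in\{1,2,3\}$, and suppose that every $F^t$ belongs to $\mathcal C_k$. Convexity is not required. With probability at least $1-2\delta$, simultaneously for all sequences $(\pi^{t,*})_{t\in[T]}$, TaylorCURL satisfies*

$$R_{[T]}\lesssim L_FN\sqrt{d\,\iota\,\Delta^{\pi^*}T}+L_FN^kD_k(c\Delta^p_\infty,c\Delta^p)\log T .$$

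*In particular,*

$$R_{[T]}\le\begin{cases}\tilde O\big(\sqrt{\Delta^{\pi^*}T}+\min\{\sqrt{\Delta^p_\infty T},\,T^{2/3}(\Delta^p)^{1/3}\}\big)&\text{if }k=1,\\[2pt] \tilde O\big(\sqrt{\Delta^{\pi^*}T}+\min\{\Delta^p_\infty,\,T^{1/3}(\Delta^p)^{2/3}\}\big)&\text{if }k=2,\\[2pt] \tilde O\big(\sqrt{\Delta^{\pi^*}T}+\Delta^p\big)&\text{if }k=3.\end{cases}$$

*The algorithm is not given $k$, $\Delta^p_\infty$, $\Delta^p$ or $\Delta^{\pi^*}$.*

### 5.1 Estimation analysis

Let $e_t=\|\hat p^t-p^t\|$. A bound of order $T^{1/3}(\Delta^p)^{2/3}$ on the sum of squared errors already appears in the analysis of [1], for a different estimator. We also need the third power.

**Proposition 5.2 (Kernel estimation).** *With probability at least $1-\delta$, for all $\beta\in[1,2]\cup\{3\}$,*

$$\sum_{t=1}^Te_t^\beta\lesssim D_\beta(c\Delta^p_\infty,c\Delta^p)\log T.$$

The proof is in Appendix C. The next result converts these errors into the bias of (6).

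**Proposition 5.3 (Loss estimation).** *Let $F^t\in\mathcal C_k$. Then $\hat\ell^t$ is $\Gamma$-Lipschitz on $\Pi$. For every $\pi$, we have $|\hat\ell^t(\pi)-\ell^t(\pi)|\le6L_F$ and*

$$\big|\mathbb E[\hat\ell^t(\pi)|\mathcal F_{t-2}]-\ell^t(\pi)\big|\le L_F(Ne_t)^k+L_FN\|p^t-p^{t-1}\|.$$

*Proof.* By Lemma B.1(i), each of $\nu,z,z'$ is $N$-Lipschitz in $\pi$. The set $\mathcal K$ has diameter at most $2$. Changing one factor at a time shows that the three terms of (6) have Lipschitz constants at most $NL_F$, $4NL_F$ and $6NL_F$. The first term is within $2L_F$ of $\ell^t(\pi)$, and each of the others is at most $2L_F$ in absolute value.

Put $m=\mu^{\pi,p^t}$ and $m'=\mu^{\pi,p^{t-1}}$. Given $\mathcal F_{t-2}$, the point $\nu$ is fixed, and $z,z'$ are independent with means $m,m'$ by Lemma B.1(ii). The conditional mean of (6) is therefore obtained by replacing $(z,z')$ with $(m,m')$.

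Replacing $m'$ in turn with $m$ changes the value by at most

$$\tfrac12L_F\|m-\nu\|\,\|m-m'\|\le L_FN\|p^t-p^{t-1}\|.$$

What remains is the Taylor polynomial of degree $k_t-1$. By (3), it differs from $F^t(m)=\ell^t(\pi)$ by at most

$$\frac{L_F}{k_t!}\|m-\nu\|^{k_t}\le L_F\|m-\nu\|^k\le L_F(Ne_t)^k,$$

where we used $k_t\ge k$ and $2^{k_t-k}\le k_t!$. ∎

### 5.2 Aggregation analysis

The following deterministic bound is proved in Appendix D.

**Proposition 5.4 (Aggregation).** *Suppose that a hierarchy receives $\Gamma$-Lipschitz functions $\phi^t$ for at most $T$ rounds, and outputs $\rho^t$. For every sequence $u^t\in\Pi$, with $P=\sum_t\|u^{t+1}-u^t\|$,*

$$\sum_t\big(\langle\rho^t,\phi^t\rangle-\phi^t(u^t)\big)\lesssim\Gamma\sqrt{d(1+P)T\log T}.$$

### 5.3 Lower bounds

**Theorem 5.5.** *Let $2\le V\le M\le T$ with $M$ an integer, let $1\le P\le T$, and take $L_F=2$. There is an MDP with three states, two actions and $N=2$ in which the following holds for every learner, even one that knows $M,V,P$. Each bound below is forced by some instance with $\Delta^p_\infty\le M$, $\Delta^p\le V$, $\Delta^{\pi^*}\le P$ and convex objectives valued in $[0,1]$. The constant $C$ is universal.*

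*(a) For each $\beta\in[1,2]$, with objectives in $\mathcal C_\beta$: $\ \mathbb ER_{[T]}\ge D_\beta(M,V)/(C\log^CT)$.*

*(b) With quadratic objectives in $\mathcal C_3$: $\ \mathbb ER_{[T]}\ge V/32$.*

*(c) With linear objectives in $\mathcal C_3$: $\ \mathbb ER_{[T]}\ge\sqrt{PT}/C$.*

*For $\beta=1$ and an MDP with $2S+1$ states, the bound in (a) becomes $\min\{T,D_1(SM,SV)\}/(C\log^C(ST))$.*

The proof is in Appendix F. Combine it with Theorem 5.1 at $\delta=1/T$. For MDPs of fixed size, the minimax expected regret over $\mathcal C_k$ is then $\sqrt{PT}+D_k(M,V)$ up to logarithms, with or without convexity. By (b), bounds on higher derivatives cannot improve the rate for $k=3$.

### 5.4 A polynomial-time variant

For convex objectives, we replace the hierarchy by one forecaster per state, as in [20]. We assume access to a subgradient $y$ of $F^t$ with $\sum_n\|y_n\|_\infty\le L_F$, which represents $DF^t$ when that derivative exists. Such a $y$ exists for every convex $F^t\in\mathcal C_1$, by Lipschitz convex extension or, in the differentiable case, by Hahn–Banach.

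For a kernel $q$, a policy $\pi$ and a linear loss $y$, define the action values $Q[q,\pi,y]$ by $Q_N=y_N$ and

$$Q_n(x,a)=y_n(x,a)+\sum_{x',a'}q_{n+1}(x'|x,a)\,\pi_{n+1}(a'|x')\,Q_{n+1}(x',a').\tag{7}$$

**Algorithm 2.** At each pair $(n,x)$, run an interval forecaster over $\mathcal A$ with range $2L_F$. In episode $t$:

1. Play the policy $\pi^t$ formed by the outputs of these forecasters.
2. Compute $\nu^t=\mu^{\pi^t,\hat p^t}$ and a subgradient $y^t$ of $F^t$ at $\nu^t$.
3. Compute $\hat Q^t=Q[\xi^t,\pi^t,y^t]$, and pass $\hat Q^t_n(x,\cdot)$ to the forecaster at $(n,x)$.

Each episode takes one subgradient call and time polynomial in $d$ and $T$.

**Theorem 5.6.** *Each bound below holds with probability at least $1-2\delta$, simultaneously for all comparator sequences.*

*(a) If all $F^t$ are convex and belong to $\mathcal C_\beta$, where $\beta\in[1,2]$, then Algorithm 2 satisfies*

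$$R_{[T]}\lesssim L_FN^{3/2}\sqrt{\iota(\Delta^{\pi^*}+\Delta^p)T}+L_FN^\beta D_\beta(c\Delta^p_\infty,c\Delta^p)\log T.$$

*(b) If $F^t(\mu)=\tilde F^t(\mu)+\sum_n\langle\mu_n,\log\mu_n\rangle$ with $\tilde F^t\in\mathcal C_2$ convex, then the polynomial-time modification in Appendix G.2 satisfies*

$$R_{[T]}\lesssim(L_F+N\iota)\,N\sqrt{\iota(N+|\mathcal X|)(\Delta^{\pi^*}+\Delta^p)T}.$$

For $\beta\ge3/2$, the bound in (a) is $\tilde O(\sqrt{(\Delta^{\pi^*}+\Delta^p)T})$. For $\beta\le3/2$, its dependence on $(T,\Delta^{\pi^*},\Delta^p)$ is optimal up to logarithms, by Theorem 5.5 with $M=T$.

For $\beta=1$, the coefficient of $T^{2/3}(\Delta^p)^{1/3}$ is $L_FN|\mathcal X|^{1/3}$ up to logarithms. The corresponding coefficient in [1, Section 5] is $L_FN^2|\mathcal X|^{4/3}|\mathcal A|^{1/2}$.

Part (b) covers pure exploration and Kullback–Leibler imitation of a target bounded away from zero. These objectives are not Lipschitz, so (1) does not apply to them.

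## 6 Conclusion, discussion, and future work

With observed external noise, the cost of changing transitions depends on the smoothness of the objective. At orders one, two and three, a total drift $\Delta^p$ costs $T^{2/3}(\Delta^p)^{1/3}$, $T^{1/3}(\Delta^p)^{2/3}$ and $\Delta^p$ respectively. It does not decrease at higher orders.

The optimal rates at orders two and three are attained here in time exponential in the size of the MDP. We do not know whether a polynomial-time algorithm can beat $\sqrt{\Delta^pT}$ for convex objectives. We have also not determined the rates at non-integer orders above $3/2$, and all our upper bounds use the observation of the noise.

## References

[1] B. M. Moreno, M. Brégère, P. Gaillard, N. Oudjane. MetaCURL: Non-stationary concave utility reinforcement learning. arXiv, May 2024.

[2] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

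[3] B. M. Moreno, M. Brégère, P. Gaillard, N. Oudjane. Efficient model-based concave utility reinforcement learning through greedy mirror descent. AISTATS, 2024.

[4] B. M. Moreno, K. Eldowa, P. Gaillard, M. Brégère, N. Oudjane. Online episodic convex reinforcement learning. ICML, 2025.

[5] Y. Fei, Z. Yang, Z. Wang, Q. Xie. Dynamic regret of policy optimization in non-stationary environments. NeurIPS, 2020.

[6] L.-F. Li, P. Zhao, Z.-H. Zhou. Near-optimal dynamic regret for adversarial linear mixture MDPs. NeurIPS, 2024.

[7] Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.

[8] Y. Wang, K. Ji, M. Shi, S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.

[9] T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.

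[10] L. Birgé, P. Massart. Estimation of integral functionals of a density. Annals of Statistics, 1995.

[11] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and its Applications, 1990.

[12] A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. NeurIPS, 2023.

[13] C. Huang, K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.

[14] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[16] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.

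[17] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Transactions on Information Theory, 2002.

[18] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[19] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

[20] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.

[21] H. Luo, R. Schapire. Achieving all with no parameters: AdaNormalHedge. COLT, 2015.

## Appendix A. Learning with expert advice

*Proof of Lemma 4.1.* At round $t$, the total weight $\sum_{I,i}W^t_{I,i}$ changes by a multiple of $\sum_iv_i^tr_i^t=0$. It therefore stays at most $KT^2$. All weights are positive, since $|\eta_Ir_i^t|\le1/2$, so each one is at most $e^\Lambda$.

The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ then gives

$$\sum_{t\in I}r_i^t\le\Lambda/\eta_I+\eta_I|I|.$$

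If $|I|\ge4\Lambda$, the right side equals $2\sqrt{\Lambda|I|}$. Otherwise, $\sum_{t\in I}r_i^t\le|I|\le2\sqrt{\Lambda|I|}$. ∎

## Appendix B. Auxiliary lemma

Part (i) below also follows from the auxiliary lemmas of [1].

**Lemma B.1.**

*(i) For all policies and kernels, $\|\mu^{\pi,p}-\mu^{\pi',q}\|\le N(\|\pi-\pi'\|+\|p-q\|)$.*

*(ii) For fixed $\pi$ and $y$, $\ \mathbb E\mu^{\pi,\xi^t}=\mu^{\pi,p^t}$ and $\mathbb EQ[\xi^t,\pi,y]=Q[p^t,\pi,y]$.*

*Proof.* (i) Each step of (2) applies a stochastic matrix on $\mathcal X\times\mathcal A$. Corresponding rows of the two matrices differ by at most $\|\pi-\pi'\|+\|p-q\|$ in $\ell_1$. Stochastic matrices do not increase $\ell_1$ distances between distributions, so the claim follows by induction on $n$.

(ii) Unroll (2) and (7). Each coordinate is a sum of products containing at most one entry from each layer of the kernel. The layers $\xi_1^t,\dots,\xi_N^t$ are independent, with means $p_1^t,\dots,p_N^t$. ∎

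## Appendix C. Proof of Prop. 5.2: kernel estimation

**Concentration.** Let $\bar p^{t,w}=\mathbb E\hat p^{t,w}$. The $\ell_1$ distance between two laws on $\mathcal X$ is twice their largest difference on a subset. For one row of the kernel and one subset, Hoeffding's inequality bounds the probability of a difference above $\frac12\sqrt{c/w}$ by $e^{-c/2}$. By a union bound, with probability at least $1-\delta$,

$$\|\hat p^{t,w}-\bar p^{t,w}\|\le\sqrt{c/w}\quad\text{for all }t,w.\tag{8}$$

We work on this event.

**Counting large errors.** Fix $u\in(0,1]$ and let $w=\lfloor c/u^2\rfloor$, so that $u\le\sqrt{c/w}\le\sqrt2\,u$. Call an episode $t$ *good* if $t\ge w+2$ and

$$\sum_{s=t-1-w}^{t-1}\|p^{s+1}-p^s\|\le u.\tag{9}$$

If $t$ is good and $v\le w$, then $\|\bar p^{t,v}-p^t\|\le u$, and hence $\|\hat p^{t,v}-p^t\|\le2\sqrt{c/v}$. By the triangle inequality, $w$ passes the test (5). The selected window is therefore at least $w$, and its own test gives

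$$e_t\le\|\hat p^t-\hat p^{t,w}\|+\|\hat p^{t,w}-p^t\|\le6\sqrt{c/w}\le9u.$$

Each increment of the kernel appears in at most $w+1$ of the sums (9). Including the first $w+1$ episodes, the number of episodes that are not good is thus at most

$$(w+1)\big(1+\min\{\Delta^p_\infty-1,(\Delta^p-1)/u\}\big).$$

It follows that

$$Z(u):=\#\{t:e_t>9u\}\le\min\Big\{T,\ \frac{2c\Delta^p_\infty}{u^2},\ \frac{2c\Delta^p}{u^3}\Big\}.\tag{10}$$

**Integration.** Since $e_t\le2$,

$$\sum_te_t^\beta=9^\beta\int_0^1\beta u^{\beta-1}Z(u)\,du.$$

For $\beta=3$, split the integral at $T^{-1/3}$. By (10), it is at most $1+2c\Delta^p\log T$.

For $\beta\in[1,2]$, let $\kappa=\min\{(c\Delta^p_\infty/T)^{1/2},(c\Delta^p/T)^{1/3}\}$. Then $\kappa\ge T^{-1/2}$ and $D_\beta(c\Delta^p_\infty,c\Delta^p)=T\kappa^\beta$. The claim is trivial if $\kappa\ge1$. Otherwise, (10) gives $Z(u)\le2T(\kappa/u)^\beta$ for $u\ge\kappa$. Splitting at $\kappa$ bounds the integral by $T\kappa^\beta(1+2\beta\log(1/\kappa))\lesssim T\kappa^\beta\log T$. ∎

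## Appendix D. Proof of Prop. 5.4: aggregation

All descendants of $b\in\mathcal N_j$ lie within distance $\sum_{i\ge j}3h_i\le6h_j$ of $b$. The losses of its children therefore differ by at most $12\Gamma h_j$, and Lemma 4.1 applies at every node, with $\Lambda\lesssim d\log T$.

At each level $j$, we follow the comparator with a node $b_j^t\in\mathcal N_j$. Initially it is a node within $h_j$ of $u^1$. We keep the current node while it is within $2h_j$ of $u^t$, and otherwise replace it by a node within $h_j$ of $u^t$. The comparator travels more than $h_j$ between successive choices, so there are at most $P/h_j$ replacements.

Since $\|b_j^t-b_{j+1}^t\|\le2h_j+2h_{j+1}=3h_j$, the node $b_{j+1}^t$ is a child of $b_j^t$. Write $\rho^t_j$ for the distribution held by $b_j^t$ at round $t$. Then

$$\langle\rho^t,\phi^t\rangle-\phi^t(u^t)=\sum_{j<J}\langle\rho_j^t-\rho_{j+1}^t,\phi^t\rangle+\big(\phi^t(b_J^t)-\phi^t(u^t)\big).$$

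The last difference sums over $t$ to at most $2\Gamma h_JT\le4\Gamma$.

For fixed $j$, the rounds split into at most $1+3P/h_j\le3(1+P)/h_j$ intervals on which the pair $(b_j^t,b_{j+1}^t)$ is constant. On each interval, the $j$-th term is the regret of one node against one of its children. Lemma 4.1 and Cauchy–Schwarz give

$$\sum_t\langle\rho_j^t-\rho_{j+1}^t,\phi^t\rangle\lesssim\Gamma h_j\sqrt{\frac{d(1+P)T\log T}{h_j}}.$$

Summing over $j$ proves the claim, because $\sum_j\sqrt{h_j}<5$. ∎

## Appendix E. Proof of Thm. 5.1: main result

For each integer $B\in[2T]$, choose a comparator sequence of smallest total loss among those with $\Delta^{\pi^*}\le B$. It exists by compactness. It is deterministic, because the objectives and kernels are fixed in advance. Any comparator sequence has total loss at least that of the sequence chosen for $B=\lceil\Delta^{\pi^*}\rceil\le2\Delta^{\pi^*}$. It therefore suffices to bound the three terms of (4) for these $2T$ sequences.

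**Aggregation.** Restricting a sequence to episodes of one parity does not increase its path length. Propositions 5.3 and 5.4 give

$$R^{\rm agg}\lesssim L_FN\sqrt{dBT\log T}.$$

**Bias.** Write

$$X_t=\big(\ell^t(\pi^t)-\langle\rho^t,\ell^t\rangle\big)+\langle\rho^t,\ell^t-\hat\ell^t\rangle+(\hat\ell^t-\ell^t)(\pi^{t,*}).$$

Given $\mathcal F_{t-2}$, the distribution $\rho^t$ is fixed and the first term has mean zero. Applying Proposition 5.3 to the other two terms gives

$$R^{\rm bias}\le2L_FN^k\sum_te_t^k+2L_FN(\Delta^p+1).$$

The inequalities $\Delta^p\le2\Delta^p_\infty\le2T$ imply $\Delta^p\le2D_k(c\Delta^p_\infty,c\Delta^p)$. On the event of Proposition 5.2, we thus have

$$R^{\rm bias}\lesssim L_FN^kD_k(c\Delta^p_\infty,c\Delta^p)\log T.$$

**Noise.** The same expression for $X_t$ shows that $|X_t|\le14L_F$. Along each parity, the terms of $R^{\rm noise}$ are bounded martingale differences. Apply Azuma's inequality, with a union bound over the two parities and the $2T$ sequences. With probability at least $1-\delta$, we get $R^{\rm noise}\lesssim L_F\sqrt{\iota T}$ for all of them.

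Adding the three bounds proves the theorem. ∎

## Appendix F. Proof of Thm. 5.5: lower bounds

**The MDP.** The states are $o$ and the pairs $(i,\sigma)$, with $i\in[S]$ and $\sigma\in\{-1,1\}$. We take $S=1$ except for the last assertion of the theorem. The state $x_1$ is always $o$. From there, one action leads to $x_2=o$. The other leads to the state named by the noise, which is $(i,\sigma)$ with probability $(1+\sigma\theta_i^t)/(2S)$, where $\theta^t\in[-1,1]^S$.

The noise is observed whichever action is taken. To make it centered, as in [1], encode it as a positive integer multiplied by an independent fair sign that the dynamics ignore.

Let $\alpha$ be the probability of the second action, and write $\mu(x)$ for the probability that $x_2=x$. Then

$$\mu(o)=1-\alpha,\qquad \mu(i,1)-\mu(i,-1)=\alpha\theta_i^t/S.$$

In each part we draw the instance at random before play. A lower bound on the average regret then holds for at least one fixed instance.

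### F.1 Objectives of order $\beta\in[1,2]$

**Two priors.** Let $m=\lceil\log_2(ST)\rceil$ and $f(z)=\max\{z,0\}^\beta$. Let $E$ be the uniform distance on $[-1,1]$ from $f$ to the polynomials of degree at most $m$, attained by a polynomial $U$.

We have $\|U\|_\infty\le2$. Markov's inequality $\|U'\|_\infty\le m^2\|U\|_\infty$, applied three times, gives $\|U'''\|_\infty\le2m^6$. For $h=1/(4m^6)$, comparing the third differences of $f$ and $U$ yields

$$h^2\le f(h)-3f(0)+3f(-h)-f(-2h)\le8E+2m^6h^3=8E+h^2/2.$$

Thus $E\ge m^{-12}/256$.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates these polynomials and integrates $f$ to $E$. Doubling its negative and positive parts gives probability laws $\lambda_0,\lambda_1$ on $[-1,1]$ with the same first $m$ moments. With $A_j=\int f\,d\lambda_j$, we have

$$\gamma:=A_1-A_0=2E\in[m^{-12}/128,\,1].$$

Put $\bar A=(A_0+A_1)/2$.

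**The instances.** Define

$$\kappa=\min\{1,(SM/T)^{1/2},(SV/T)^{1/3}\},\qquad w=\lceil S/\kappa^2\rceil,\qquad\tau=\gamma^2/128,\qquad u=\tau\kappa/2.$$

Split $[T]$ into blocks of length $w$, the last possibly shorter. Under hypothesis $j\in\{0,1\}$, draw $z_{b,i}\sim\lambda_j$ independently for each block $b$ and index $i$. Set $\theta_i^t=uz_{b,i}$ throughout block $b$.

There are fewer than $T/w\le T\kappa^2/S\le M$ changes, each of size at most $2u\le\kappa/2$. Hence $\Delta^p_\infty\le M$ and $\Delta^p\le1+T\kappa^3/(2S)\le1+V/2\le V$.

Under both hypotheses and in all episodes, the objective is

$$F(\mu)=\sum_if\big(\mu(i,1)-\mu(i,-1)\big)+\beta\bar Au^\beta\mu(o).$$

It is convex and takes values in $[0,1]$. Since $S=1$ or $\beta=1$, it belongs to $\mathcal C_\beta$ with $L_F=2$, and the loss in block $b$ is

$$u^\beta\Big(\alpha^\beta\,\frac1S\sum_if(z_{b,i})+\beta\bar A(1-\alpha)\Big).\tag{11}$$

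**Indistinguishability.** Condition on the indices $i$ of all the noises, whose law does not depend on $\theta$. The signs then form independent groups, one for each pair $(b,i)$. If a group has $n$ signs and prior $\lambda$, its density relative to fair signs is

$$\int\prod_{s=1}^n(1+uz\sigma_s)\,d\lambda(z)=\sum_{I\subseteq[n]}u^{|I|}\Big(\int z^{|I|}d\lambda\Big)\prod_{s\in I}\sigma_s.$$

The products of signs are orthonormal. So if two priors on $[-1,1]$ share their moments up to order $r\ge0$, the total variation distance between the two laws of the group is at most $\big(\sum_{l>r}\binom nlu^{2l}\big)^{1/2}$.

Now $\mathbb E\binom nl\le(w/S)^l$ and $wu^2/S\le\tau^2/2$. By Jensen's inequality, the average of this distance over the indices is at most $\tau^{r+1}$. This has two consequences.

1. Take $r=m$ and sum over the at most $ST$ groups. The laws of all the noises under the two hypotheses are within $ST\tau^{m+1}\le\tau$ in total variation.
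2. Take $r=0$ and two point masses. Conditioning on two different values of one $z_{b,i}$ gives laws of the noises within $\tau$ in total variation.

**The learner's loss.** The learner's choice $\alpha_t$ is a function of past noises and independent randomness. By the second consequence,

$$\mathbb E_j[\alpha_t^\beta f(z_{b,i})]\ge A_j\,\mathbb E_j[\alpha_t^\beta]-\tau.$$

Let $\psi_j(\alpha)=A_j\alpha^\beta+\beta\bar A(1-\alpha)$, which lies in $[0,2]$. By (11), the expected loss under hypothesis $j$ is at least $u^\beta(\mathbb E_j\psi_j(\alpha_t)-\tau)$.

By the first consequence, $\mathbb E_1\psi_1(\alpha_t)\ge\mathbb E_0\psi_1(\alpha_t)-2\tau$. Moreover, for all $\alpha\in[0,1]$,

$$\tfrac12\big(\psi_0(\alpha)+\psi_1(\alpha)\big)=\bar A\big(\alpha^\beta+\beta(1-\alpha)\big)\ge\bar A.$$

Averaged over $j$, the learner thus loses at least $u^\beta(\bar A-2\tau)$ per episode.

**The comparator's loss.** Under hypothesis $0$, use the fixed policy $\alpha=1$, for which $\psi_0(1)=A_0$. Under hypothesis $1$, use $\alpha=1-\gamma/4$. The inequality $(1-x)^\beta\le1-\beta x+x^2$ on $[0,1]$ gives $\psi_1(1-\gamma/4)\le A_1-\gamma^2/16$. The comparator's average loss is therefore at most $u^\beta(\bar A-\gamma^2/32)$ per episode.

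The average regret is at least

$$Tu^\beta\gamma^2/64\gtrsim T\kappa^\beta\gamma^6\gtrsim T\kappa^\beta m^{-72}.$$

This proves (a) and the last assertion of the theorem.

### F.2 Quadratic objectives

In the first $K=\lfloor V/2\rfloor$ episodes, use $F(\mu)=(\mu(1,1)-\mu(1,-1))^2+\mu(o)$. Afterwards, use the zero objective and freeze the kernel. Under hypothesis $0$, let $\theta^t=0$. Under hypothesis $1$, let $\theta^1,\dots,\theta^K$ be independent fair signs. In both cases $\Delta^p_\infty\le K\le M$ and $\Delta^p\le2K-1\le V$.

Under both hypotheses, the first $K$ observed signs are independent and fair, so $\alpha_t$ has the same law. The learner's loss, averaged over the hypotheses, is $\mathbb E[\alpha_t^2/2+1-\alpha_t]\ge1/2$.

The policy $\alpha=1$ loses $0$ under hypothesis $0$, and the policy $\alpha=1/2$ loses $3/4$ under hypothesis $1$. The average regret is thus at least $K/8\ge V/32$.

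### F.3 Linear objectives

This part is the usual argument for switching experts. Fix the kernel and take $F^t(\mu)=\frac12+\sigma_t(\frac12-\mu(o))$, with independent fair signs $\sigma_t$. Every learner has expected total loss $T/2$.

Split $[T]$ into $K=\lfloor(P+1)/2\rfloor$ blocks of length at least $\lfloor T/K\rfloor$. On each block, let the comparator use the better of $\alpha=0$ and $\alpha=1$. Then $\Delta^{\pi^*}\le2K-1\le P$. By Khintchine's inequality, the expected regret is at least a constant times $K\sqrt{T/K}\gtrsim\sqrt{PT}$. ∎

## Appendix G. Proof of Thm. 5.6: the polynomial-time variant

### G.1 Convex objectives of order $\beta$

Write $\mu^t=\mu^{\pi^t,p^t}$ and $\mu^{t,*}=\mu^{\pi^{t,*},p^t}$. The subgradient inequality at $\nu^t$ gives

$$F^t(\mu^t)-F^t(\mu^{t,*})\le\langle y^t,\mu^t-\mu^{t,*}\rangle+B_t,\qquad B_t=F^t(\mu^t)-F^t(\nu^t)-\langle y^t,\mu^t-\nu^t\rangle.\tag{12}$$

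We have $B_t\le2L_F\|\mu^t-\nu^t\|^\beta\le2L_F(Ne_t)^\beta$. Proposition 5.2 therefore bounds $\sum_tB_t$ by the second term in (a). It remains to bound the linear terms.

**Regret at one state.** Let $Q^t=Q[p^t,\pi^t,y^t]$, and put

$$V_n^t(x)=\sum_a\pi_n^t(a|x)Q_n^t(x,a),\qquad r_n^t(x,a)=V_n^t(x)-Q_n^t(x,a).$$

Both $\pi^t$ and $y^t$ are $\mathcal F_{t-1}$-measurable, so $\mathbb E[\hat Q^t|\mathcal F_{t-1}]=Q^t$ by Lemma B.1(ii). All entries of $\hat Q^t$ lie in $[-L_F,L_F]$. Combine Lemma 4.1 with Azuma's inequality and a union bound. With probability at least $1-\delta$,

$$\sum_{t\in I}r_n^t(x,a)\le\zeta\sqrt{|I|}\quad\text{for all }n,x,a\text{ and intervals }I,\qquad\text{where }\zeta\lesssim L_F\sqrt\iota.\tag{13}$$

**Summing over states.** By (7), $y_n^t=Q_n^t-p^t_{n+1}V^t_{n+1}$, the last term being zero for $n=N$. Take the inner product with $\mu_n^{t,*}$ and sum over $n$. Since the law of $x_1$ does not depend on the policy, we obtain the performance difference identity

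$$\langle y^t,\mu^t-\mu^{t,*}\rangle=\sum_{n,x,a}\mu_n^{t,*}(x,a)\,r_n^t(x,a).$$

We decompose the weights into intervals, following [21]. Fix $(n,x,a)$ and put $m_t=\mu_n^{t,*}(x,a)$. For $s>0$, suppose that the set $\{t:m_t>s\}$ has $T(s)$ elements and consists of $K(s)$ maximal intervals. Then

$$\int_0^1T(s)\,ds=\sum_tm_t,\qquad\int_0^1K(s)\,ds\le m_1+\sum_{t<T}|m_{t+1}-m_t|.$$

By (13) and two applications of Cauchy–Schwarz,

$$\sum_tm_t\,r_n^t(x,a)\le\zeta\int_0^1\sqrt{K(s)T(s)}\,ds\le\zeta\sqrt{\Big(m_1+\sum_{t<T}|m_{t+1}-m_t|\Big)\sum_tm_t}.$$

Summed over $(x,a)$, the first factor under the root is at most $N(\Delta^{\pi^*}+\Delta^p)$ by Lemma B.1(i), and the second equals $T$. Applying Cauchy–Schwarz over $(x,a)$ and summing over $n$ gives

$$\sum_t\langle y^t,\mu^t-\mu^{t,*}\rangle\le\zeta N^{3/2}\sqrt{(\Delta^{\pi^*}+\Delta^p)T}.\tag{14}$$

The event (13) does not depend on the comparator, so (a) follows.

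### G.2 Entropic objectives

For two laws, let $H^2(q,q')=\sum_x(\sqrt{q(x)}-\sqrt{q'(x)})^2$ be the squared Hellinger distance. For two kernels, let $H$ be the largest distance between corresponding rows. Recall that $H^2(q,q')\le\|q-q'\|_1\le2H(q,q')$. We modify Algorithm 2 as follows.

- In (5), use the metric $H$ and the constant $c'=|\mathcal X|\log(2d|\mathcal X|T^2/\delta)$.
- Set $\nu^t=(1-1/T)\mu^{\pi^t,\hat p^t}+1/(T|\mathcal X||\mathcal A|)$, coordinatewise.
- Use $y^t=D\tilde F^t(\nu^t)+\log\nu^t$, and give the forecasters the range $2L'$, where $L'=L_F+N\iota$.

Then $y^t$ is a subgradient of $F^t$ on $\mathcal K$, and $\sum_n\|y_n^t\|_\infty\le L'$. Hence (12) and (14) hold with $\zeta\lesssim L'\sqrt\iota$. We now bound $\sum_tB_t$.

**Kernel estimation.** Let $\hat q$ be an average of $w$ independent Bernoulli variables, with $\mathbb E\hat q=\bar q$. The Chernoff–Hoeffding bound states that $\hat q$ deviates to a value $q$ or beyond with probability at most $e^{-w\,\mathrm{kl}(q,\bar q)}$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(q,\bar q)\ge(\sqrt q-\sqrt{\bar q})^2$,

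$$\mathbb P\big(|\sqrt{\hat q}-\sqrt{\bar q}|>s\big)\le2e^{-ws^2}.$$

A union bound gives (8) for $H$ and $c'$, with probability at least $1-\delta$.

Let $h_t=H(\hat p^t,p^t)$. Apply the counting argument of Appendix C with the threshold $u^2$ in (9), which ensures $H(\bar p^{t,v},p^t)\le u$. It gives $\#\{t:h_t>9u\}\le2c'\Delta^p/u^4$. Therefore

$$\sum_th_t^2\lesssim\int_0^1u\min\{T,c'\Delta^p/u^4\}\,du\lesssim\sqrt{c'\Delta^pT}.$$

**Bounding $B_t$.** Consider the trajectory laws of $\pi^t$ under $p^t$ and $\hat p^t$. Summing out one step at a time shows that their affinity $1-H^2/2$ is at least $(1-h_t^2/2)^N$. Their squared distance is thus at most $Nh_t^2$, and the same holds for their marginals. Accounting for the uniform mixture,

$$H^2(\mu_n^t,\nu_n^t)\le2Nh_t^2+4/T.$$

The function $r\log r-r+1$ is at most $9(\sqrt r-1)^2$ for $r\le4$, and at most $4(\sqrt r-1)^2\log r$ for $r\ge4$. Since $\mu_n^t/\nu_n^t\le T|\mathcal X||\mathcal A|$, it follows that $\mathrm{KL}(\mu_n^t\|\nu_n^t)\le9\iota H^2(\mu_n^t,\nu_n^t)$. Consequently,

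$$B_t\le\tfrac12L_F\|\mu^t-\nu^t\|^2+\sum_n\mathrm{KL}(\mu_n^t\|\nu_n^t)\lesssim L'(Nh_t^2+1/T).$$

Thus $\sum_tB_t\lesssim L'N\sqrt{|\mathcal X|\,\iota\,\Delta^pT}$. Adding (14) proves (b). ∎
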